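\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{deff}{Definition}

\title{\bf Primal-Dual Proximal Algorithm for Distributed Optimization\\ over Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

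\begin{document}
\maketitle

\begin{abstract}
We study a group of agents that must agree on a minimizer of the sum of their private costs. Each cost has two convex terms, the second composed with a linear map, and neither term needs to be smooth, Lipschitz or strongly convex. Latafat, Stella and Patrinos proved that a primal-dual proximal algorithm solves this problem if the graph is fixed, undirected and connected and the stepsizes obey a global bound. We extend their algorithm so that both conditions can be dropped. Links may be directed, may change at every iteration and may delay messages by a bounded amount, provided that they form a strongly connected graph over time windows of bounded length. With one communication round per iteration, the iterates converge to a solution and their averages have error $O(1/k)$. A local stepsize rule achieves this from arbitrary initial stepsizes, with no knowledge of global network parameters or operator norms. With suitable constant stepsizes, convergence is linear for piecewise linear-quadratic costs. The original theorem is a special case, and examples show that the original algorithm can diverge on such networks however small its stepsizes are.
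\end{abstract}

\section{Introduction}

This paper is about solving, over a network of $N\ge2$ agents, the problem
\begin{equation}\label{eq:problem}
\minimize_{x\in\R^n}\ \sum_{i=1}^N f_i(x)+g_i(C_ix),
\end{equation}
where the proper closed convex functions $f_i,g_i$ and the matrix $C_i$ are known to agent $i$ alone. The agent can evaluate the proximal mappings of its two functions and multiply by $C_i$ and $C_i^\top$. As the functions may take the value $+\infty$, the model covers private constraints as well as nonsmooth losses and regularizers. Constrained predictive control and support vector machines are typical instances.

Latafat, Stella and Patrinos \cite{LSP} derived an algorithm for \eqref{eq:problem} from Asymmetric Forward-Backward-Adjoint (AFBA) splitting \cite{AFBA}. It has a parameter $\theta\ge0$, and $\theta=2$ gives the method of Chambolle and Pock \cite{CP}. Their main result \cite[Theorem 1]{LSP} establishes convergence to a consensual solution under two conditions on the implementation. First, the agents communicate without delay over a fixed connected undirected graph. Second, the largest primal and dual stepsizes $\bar\sigma,\bar\tau$ satisfy
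\begin{equation}\label{eq:old}
\bar\sigma^{-1}>\bar\tau(\theta^2-3\theta+3)\|L\|,\qquad
L=\mathcal L\otimes I_n+\blkdiag(C_i^\top C_i),
\end{equation}
where $\mathcal L$ is the Laplacian of the graph; equality is allowed if $\theta=2$. The first condition fails when agents move or have different transmission ranges, and the second involves data from the whole network. Our goal is to obtain the same conclusion without them.

Much of the later work on this family of methods keeps a fixed undirected graph or a centralized setting. The constant $3/4$ attained in \eqref{eq:old} at $\theta=1.5$ cannot be lowered \cite{HMXY}, and it is also valid for $\theta=2$ \cite{LY,BUG}. Local stepsize conditions and random activation of the agents are treated in \cite{LFP}. Bounded delays are handled in \cite{WYLYS} under random activation and in \cite{LPdelay} under strong convexity. Decentralized backtracking rules for composite costs are developed in \cite{CKSG,CKS}.

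Other algorithms do work on time-varying graphs. Subgradient-push \cite{NO} needs bounded subgradients and vanishing stepsizes, and its rate is $O(\log k/\sqrt k)$. Push-DIGing \cite{NOS} has a constant stepsize but is analyzed for smooth strongly convex problems. SONATA \cite{SS} admits a nonsmooth term that all agents know. The dual ascent method of \cite{Pang} allows private nonsmooth terms and unreliable directed links, but relies on a strongly convex quadratic term in the cost. Closest to our setting are the primal-dual methods of Aybat and Hamedani \cite{AH16,AH19} and of Kovalev et al.\ \cite{KBGF}. In the former, the number of communication rounds in iteration $k$ grows with $k$. The latter has optimal complexity for Lipschitz costs, but uses balanced gossip matrices and is tuned with the condition number of the network and, in the merely convex case, the target accuracy.

The algorithm proposed here has the following properties. To our knowledge, no earlier method combines (i) and (ii) for merely convex private nonsmooth costs, even when the terms $g_i$ are absent.
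\begin{enumerate}[(i)]
\item It converges on time-varying, directed and unbalanced networks with bounded delays. The links and delays may be chosen by an adversary.
\item Each iteration uses one proximal step on $f_i$, one on $g_i^*$ and one communication round. The stepsizes stay bounded away from zero and the ergodic rate is $O(1/k)$.
\item With a local stepsize rule and $\theta\le2$, there is no stepsize condition. The agents need not know $N$, $\|C_i\|$, or any bound on the delays or the connectivity.
\item With constant stepsizes, it converges linearly for piecewise linear-quadratic costs. The algorithm of \cite{LSP} and both of its convergence results are recovered as special cases.
\end{enumerate}

Several ingredients are borrowed. The local steps and the quadratic form behind their analysis come from \cite{LSP,AFBA}. Averages are estimated by push-sum \cite{KDG}, with delays modeled by virtual nodes as in \cite{HC}. Tracking polynomial signals is the idea of higher-order dynamic consensus \cite{ZM}, and arranging for errors to telescope is the principle of error feedback, used on time-varying networks in \cite{KBGF}. The stepsize rule is a high-gain adaptation law \cite{WB}, with an anchoring term of the kind used in \cite{EN}. The new step is to apply push-sum to a parabola that extrapolates the \emph{twice summed} iterates. The whole effect of the network is then a term that the primal steps can absorb, without any growth condition on the costs.

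Section~\ref{sec:form} describes the network and the assumptions. Section~\ref{sec:alg} presents the algorithm and proves its convergence. Section~\ref{sec:ex} shows by examples that the exchange step of \cite{LSP} has to be modified.

\section{Problem Formulation}\label{sec:form}

The costs are those of \cite{LSP}.
\begin{ass}\label{ass:cost}
For each $i\in V=\{1,\dots,N\}$, we have $C_i\in\R^{r_i\times n}$, and $f_i:\R^n\to\R\cup\{\infty\}$ and $g_i:\R^{r_i}\to\R\cup\{\infty\}$ are proper, closed and convex.
\end{ass}

We distinguish two kinds of links. \emph{Permanent} links are bidirectional, always available and free of delay. They form an undirected graph $G=(V,E)$ with neighborhoods $\mathcal N_i$, which may be disconnected or have no edges at all. \emph{General} links are directed and change with time. In iteration $k$, agent $j$ sends a share $a_{ij}^k\ge0$ of its message to agent $i$, who receives it in iteration $k+d_{ij}^k$. Here $a_{ij}^k=0$ if there is no link from $j$ to $i$ at that time, and $a_{jj}^k$ is the share that $j$ keeps. A permanent link may also serve as a general one.

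\begin{ass}\label{ass:net}
One of the following holds.
\begin{enumerate}[(a)]
\item The graph $G$ is connected.
\item There are $\eta\in\,]0,1[$ and integers $B\ge1$, $D\ge0$ such that, for all $i,j,k$,
\[
\sum_{i'\in V}a_{i'j}^k=1,\quad a_{jj}^k\ge\eta,\quad a_{ij}^k\in\{0\}\cup[\eta,1],\quad d_{ij}^k\in\{0,\dots,D\},\quad d_{jj}^k=0,
\]
and, for every $k$, the arcs $j\to i$ with $a_{ij}^l>0$ for some $l\in\{k,\dots,k+B-1\}$ form a strongly connected graph on $V$.
\end{enumerate}
\end{ass}
Case (a) is the hypothesis of \cite{LSP}. Case (b) is the usual model for push-sum \cite{NO}, with delays added. For instance, each agent can split its message equally between itself and its current out-neighbors, which gives $\eta=1/N$. If running sums of the shares are transmitted \cite{HVD}, a lost packet is made up for by the next one that arrives on the same link. Losses made up for within $D$ iterations therefore count as delays.

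\begin{ass}\label{ass:kkt}
There exist $x^\star$ and $y_1^\star,\dots,y_N^\star$ such that
\begin{equation}\label{eq:kkt}
0\in\sum_{i=1}^N\big(\partial f_i(x^\star)+C_i^\top y_i^\star\big),\qquad y_i^\star\in\partial g_i(C_ix^\star),\quad i\in V.
\end{equation}
\end{ass}
This follows from the existence of a minimizer and the constraint qualification assumed in \cite{LSP}. Every $x^\star$ in \eqref{eq:kkt} belongs to the solution set $S^\star$ of \eqref{eq:problem}. The optimal value is denoted by $p^\star$.

We write $\bx=(x_1,\dots,x_N)$ and $\bm f(\bx)=\sum_if_i(x_i)$, and stack the other local variables in the same way. The conjugate of $g_i$ is $g_i^*$, and $\prox_f(x)$ is the minimizer of $f+\frac12\|\cdot-x\|^2$. For a symmetric matrix $U$, definite or not, $\|z\|_U^2$ stands for $z^\top Uz$.

\section{Distributed Primal-Dual Algorithms}\label{sec:alg}

In \cite{LSP}, agent $i$ forms $u_i^k=2x_i^{k+1}-x_i^k$ and adds $\sum_{j\in\mathcal N_i}\kappa_{i,j}(u_i^k-u_j^k)$ to a dual variable $\rho_i$. When $G$ is disconnected we would like to add $\beta_i(u_i^k-\bar u^k)$ as well, where $\beta_i>0$ and
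\[
\bar u^k=\frac1{\beta_\Sigma}\sum_{j}\beta_ju_j^k,\qquad \beta_\Sigma=\sum_j\beta_j .
\]
This amounts to joining every pair of agents by an edge of weight $\beta_i\beta_j/\beta_\Sigma$. The mean $\bar u^k$ is not available, and any error in estimating it is summed twice, first by $\rho_i$ and then by $x_i$. We therefore estimate the double sum
\begin{equation}\label{eq:mbar}
\bar m^k=\sum_{l=0}^{k-1}(k-l)\bar u^l=\sum_{l=0}^{k-1}\omega(k-l)(\bar u^l-\bar u^{l-1}),\qquad \omega(t)=\frac{t(t+1)}2,
\end{equation}
where $\bar u^{-1}=0$, and use $\bar u^k=\bar m^{k+1}-2\bar m^k+\bar m^{k-1}$. By \eqref{eq:mbar}, $\bar m^k$ is the value at $t=k$ of a sum of polynomials $\omega(t-l)(\bar u^l-\bar u^{l-1})$, and such polynomials can be averaged by push-sum. Accordingly, agent $i$ holds an $\R^n$-valued polynomial $q_i^k(t)$ of degree at most two and a scalar weight $\varphi_i^k$.

Under Assumption~\ref{ass:net}(b) we take arbitrary $\beta_i>0$. Under Assumption~\ref{ass:net}(a) we take $\beta=0$ and skip the lines marked $(*)$, together with the last term in the update of $\rho_i$.

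\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} $\sigma_i,\tau_i>0$, $\theta_i\ge0$, $\alpha_i\ge0$, $\beta_i$ as above, $\kappa_{i,j}=\kappa_{j,i}>0$ for $j\in\mathcal N_i$, and $x_i^0,y_i^0,\rho_i^0$ with $\sum_i\rho_i^0=0$ (for example $\rho_i^0=0$).
\State \textbf{Set} $\sigma_i^{(-1)}=\sigma_i^{(0)}=\sigma_i$, \ $u_i^{-1}=m_i^{-1}=m_i^0=0$, \ $q_i^0=0$, \ $\varphi_i^0=\beta_i$.
\For{$k=0,1,\dots$ and each agent $i$}
\State \emph{Local steps:}
\State $x_i^{k+1}=\prox_{\sigma_i^{(k)}f_i}\Big(\sigma_i^{(k)}\big(x_i^k/\sigma_i^{(k-1)}-\rho_i^k-C_i^\top y_i^k\big)\Big)$
\State $\bar y_i^k=\prox_{\tau_ig_i^*}\big(y_i^k+\tau_iC_i(\theta_ix_i^{k+1}+(1-\theta_i)x_i^k)\big)$
\State $y_i^{k+1}=\bar y_i^k+\tau_i(2-\theta_i)C_i(x_i^{k+1}-x_i^k)$
\State $u_i^k=2x_i^{k+1}-x_i^k$
\State $1/\sigma_i^{(k+1)}=1/\sigma_i^{(k)}+\alpha_i\|x_i^{k+1}-x_i^k\|^2$
\State $(*)$ \ $\hat q_i^k(t)=q_i^k(t)+\beta_i\,\omega(t-k)(u_i^k-u_i^{k-1})$
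\State \emph{Communication:}
\State send $u_i^k$ to each $j\in\mathcal N_i$
\State $(*)$ \ send $a_{ji}^k\,(\hat q_i^k,\varphi_i^k)$ to each $j$ with $a_{ji}^k>0$
\State $(*)$ \ $(q_i^{k+1},\varphi_i^{k+1})=$ sum of the shares that reach $i$ in iteration $k$, its own included
\State $(*)$ \ $m_i^{k+1}=q_i^{k+1}(k+1)/\varphi_i^{k+1}$
\State $\rho_i^{k+1}=\rho_i^k+\sum_{j\in\mathcal N_i}\kappa_{i,j}(u_i^k-u_j^k)+\beta_i\big(u_i^k-m_i^{k+1}+2m_i^k-m_i^{k-1}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

A message on a general link consists of three vectors in $\R^n$ and one scalar. Its receiver does not need to know who sent it or when. For $\alpha=\beta=0$ and a common $\theta$, Algorithm~\ref{alg} is the algorithm of \cite{LSP}, where $\sum_i\rho_i^0=0$ is implicit in the definition of $\rho$.

To state the results, let $W$ be the weighted Laplacian given by
\[
(W\bx)_i=\sum_{j\in\mathcal N_i}\kappa_{i,j}(x_i-x_j)+\sum_{j\in V}\frac{\beta_i\beta_j}{\beta_\Sigma}(x_i-x_j),
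\]
the second sum being absent if $\beta=0$. In both cases of Assumption~\ref{ass:net}, $W\succeq0$ and $\ker W=\{\bx\mid x_1=\dots=x_N\}$. Put
\[
H_k=\blkdiag\big(I_n/\sigma_i^{(k)}\big),\qquad
Q=\tfrac34W+\blkdiag\big((\theta_i^2-3\theta_i+3)\tau_iC_i^\top C_i\big).
\]
In case (b) define
\begin{equation}\label{eq:const}
R=N(B+D),\qquad \gamma=\eta^R,\qquad \lambda=(1-\gamma)^{1/(2R)},\qquad
b=\frac{6\|\beta\|}{\gamma(1-\gamma)\lambda(1-\lambda)^3}.
\end{equation}
In case (a) let $b=0$ and $\lambda=1/2$. Finally, the step for $\bar y_i^k$ produces the point
\[
s_i^k=(y_i^k-\bar y_i^k)/\tau_i+C_i\big(\theta_ix_i^{k+1}+(1-\theta_i)x_i^k\big)\in\partial g_i^*(\bar y_i^k),
\]
and we consider the averages $\tilde x_i^k=\frac1k\sum_{l=0}^{k-1}x_i^{l+1}$ and $\tilde s_i^k=\frac1k\sum_{l=0}^{k-1}s_i^l$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:cost}--\ref{ass:kkt} hold, and run Algorithm~\ref{alg} in one of two modes.
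\begin{enumerate}[(i)]
\item \emph{Self-tuned stepsizes:} $\alpha_i>0$ and $(\theta_i-2)\sigma_i\tau_i\|C_i\|^2<1$ for all $i$. The second inequality holds automatically when $\theta_i\le2$.
\item \emph{Constant stepsizes:} $\alpha_i=0$ for all $i$, and
\begin{equation}\label{eq:new}
H_0-Q\succ2bI .
\end{equation}
\end{enumerate}
Then there is a solution $(x^\star,y_1^\star,\dots,y_N^\star)$ of \eqref{eq:kkt} such that $x_i^k\to x^\star\in S^\star$ and $y_i^k\to y_i^\star$ for every $i$. Each stepsize $\sigma_i^{(k)}$ has a positive limit. Moreover, for all $i,j$, the quantities
\begin{equation}\label{eq:rate}
\|\tilde x_i^k-\tilde x_j^k\|,\qquad \|C_i\tilde x_i^k-\tilde s_i^k\|,\qquad
\Big|\sum_{i'=1}^N\big(f_{i'}(\tilde x_{i'}^k)+g_{i'}(\tilde s_{i'}^k)\big)-p^\star\Big|
\end{equation}
are $O(1/k)$.
\end{thm}

The proof uses two lemmas. The first describes the effect of the network. Let $\xi^k=\bx^{k+1}-\bx^k$ for $k\ge0$, let $\xi^{-1}=-\bx^0$, and set
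\begin{equation}\label{eq:M}
M_k=\sum_{l=-1}^{k-1}\lambda^{k-1-l}\|\xi^l\|^2,\qquad\text{so that}\qquad M_{k+1}=\lambda M_k+\|\xi^k\|^2 .
\end{equation}

\begin{lem}\label{lem:net}
There are vectors $\eps^k\in\R^{Nn}$ with $\eps^{-1}=\eps^0=0$ such that, for all $k\ge0$,
\begin{gather}
\bm\rho^k=\bm\rho^0+W\sum_{l=0}^{k-1}\bm u^l+\eps^k-\eps^{k-1},\label{eq:rho}\\
\max\{\|\eps^k\|^2,\|\eps^{k-1}\|^2\}\le b^2(1-\lambda)M_k,\qquad
\sum_{l=0}^k\|\eps^l\|^2\le b^2\sum_{l=-1}^{k-1}\|\xi^l\|^2.\label{eq:eps}
\end{gather}
\end{lem}

\begin{proof}
In case (a) take $\eps^k=0$. In case (b) take $\eps_i^k=\beta_i(\bar m^k-m_i^k)$, with $\bar m^{-1}=\bar m^0=0$. Since $\bar m^k-\bar m^{k-1}=\sum_{l=0}^{k-1}\bar u^l$, summing the updates of $\rho_i$ gives \eqref{eq:rho}.

To bound $\eps^k$, introduce nodes $(i,d)$ for $i\in V$ and $0\le d\le D$. Node $(i,0)$ is agent $i$, and node $(i,d)$ holds the shares that will reach it after $d$ more iterations. Iteration $k$ moves the fraction $a_{ij}^k$ of the content of $(j,0)$ to $(i,d_{ij}^k)$, and for $d\ge1$ it moves the whole content of $(i,d)$ to $(i,d-1)$. This defines a column-stochastic matrix $A_k$ whose positive entries are at least $\eta$. Let $\Phi(k,l)=A_{k-1}\cdots A_l$, and abbreviate the index $(i,0)$ to $i$.

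Place a unit mass at any node at time $l$. By time $l+D$ some agent holds part of it. An agent that holds part of it continues to do so, because $a_{jj}^k>0$. By Assumption~\ref{ass:net}(b), the set of these agents grows within every $B+D$ iterations until it equals $V$. Hence all entries of $\Phi(l+R,l)$ in the rows of the agents are positive, and therefore at least $\gamma$.

Let $\pi^0$ be the probability vector with mass $\beta_i/\beta_\Sigma$ at agent $i$, and let $\pi^k=\Phi(k,0)\pi^0$. Then $\varphi_i^k=\beta_\Sigma\pi_i^k$. We have $\pi_i^k\ge\gamma$ for $k\ge R$, and $\varphi_i^k\ge\eta^k\beta_i$ for $k<R$. Thus $\varphi_i^k\ge\gamma\beta_i$ for all $k$. Also, a column-stochastic matrix having a row with all entries at least $\gamma$ contracts zero-sum vectors by the factor $1-\gamma$ in the $\ell_1$ norm. Applied to the difference between the $j$th unit vector and $\pi^l$, this gives
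\begin{equation}\label{eq:mix}
\sum_{i\in V}|\Phi_{ij}(k,l)-\pi_i^k|\le2(1-\gamma)^{\lfloor(k-l)/R\rfloor}\le\frac{2\lambda^{2(k-l)}}{1-\gamma}.
\end{equation}

Put $\delta^l=\bm u^l-\bm u^{l-1}$, which equals $2\xi^l-\xi^{l-1}$ for every $l\ge0$. By linearity,
\[
q_i^k(t)=\sum_{l=0}^{k-1}\omega(t-l)\sum_j\Phi_{ij}(k,l)\beta_j\delta_j^l .
\]
Evaluating at $t=k$ and using \eqref{eq:mbar} with $1/\beta_\Sigma=\pi_i^k/\varphi_i^k$, we get
\[
\eps_i^k=\frac{\beta_i}{\varphi_i^k}\sum_{l=0}^{k-1}\omega(k-l)\sum_j\big(\pi_i^k-\Phi_{ij}(k,l)\big)\beta_j\delta_j^l .
\]
For integers $t\ge0$ we have $\omega(t)\lambda^t\le\sum_{j=0}^t(j+1)\lambda^j\le(1-\lambda)^{-2}$. Together with \eqref{eq:mix} and $\sum_j\beta_j\|\delta_j^l\|\le\|\beta\|\|\delta^l\|$, this yields
\[
\|\eps^k\|\le\sum_i\|\eps_i^k\|
\le\frac{2\|\beta\|}{\gamma(1-\gamma)(1-\lambda)^2}\sum_{l=0}^{k-1}\lambda^{k-l}\big(2\|\xi^l\|+\|\xi^{l-1}\|\big)
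\le b\lambda(1-\lambda)\sum_{l=-1}^{k-1}\lambda^{k-1-l}\|\xi^l\| .
\]
By the Cauchy--Schwarz inequality, $\|\eps^k\|^2\le b^2\lambda^2(1-\lambda)M_k$. As $\lambda M_{k-1}\le M_k$ for $k\ge1$, the first bound in \eqref{eq:eps} follows. Summing it gives the second.
\end{proof}

Next we write the iteration in compact form. Because $\sum_i\rho_i^0=0$, there is $w^0$ with $\bm\rho^0=W^{1/2}w^0$. Let $w^{k+1}=w^k+W^{1/2}\bm u^k$; this sequence is used only in the analysis. Define
\begin{align*}
v^k&=(y_1^k/\sqrt{\tau_1},\dots,y_N^k/\sqrt{\tau_N},\,w^k),&
K\bx&=(\sqrt{\tau_1}C_1x_1,\dots,\sqrt{\tau_N}C_Nx_N,\,W^{1/2}\bx),\\
h(v)&=\sum_{i=1}^Ng_i^*(\sqrt{\tau_i}\,v_i),&
\Lambda&=\blkdiag\big((2-\theta_1)I,\dots,(2-\theta_N)I,\,\tfrac12I\big).
\end{align*}
The function $h$ does not depend on the last block of $v$, and $Q=K^\top(I-\Lambda+\Lambda^2)K$. Set
\[
e^k=v^{k+1}-v^k-K\xi^k,\qquad \zeta^k=e^k-\Lambda K\xi^k,\qquad \bar v^k=v^{k+1}-\Lambda K\xi^k .
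\]
By \eqref{eq:rho}, the proximal steps give
\begin{align}
\nu^k:=H_{k-1}\bx^k-H_k\bx^{k+1}-K^\top v^k-\eps^k+\eps^{k-1}&\in\partial\bm f(\bx^{k+1}),\label{eq:incf}\\
K\bx^{k+1}-e^k=(\sqrt{\tau_1}s_1^k,\dots,\sqrt{\tau_N}s_N^k,\,0)&\in\partial h(\bar v^k).\label{eq:inch}
\end{align}
Consider the operator
\[
T(\bx,v)=\big(\partial\bm f(\bx)+K^\top v\big)\times\big(\partial h(v)-K\bx\big),
\]
whose graph is closed, and let $\Zs=T^{-1}(0)$. The kernel of $W^{1/2}$ consists of the consensus vectors, and its range consists of the vectors whose blocks sum to zero. It follows that every point of $\Zs$ has $\bx=(x^\star,\dots,x^\star)$ and $\sqrt{\tau_i}v_i=y_i^\star$ for a solution of \eqref{eq:kkt}, and that every solution of \eqref{eq:kkt} arises in this way. In particular $\Zs\neq\emptyset$.

Write $z^k=(\bx^k,v^k)$. For an arbitrary point $z=(\bx,v)$, put $X^k=\bx^k-\bx$, $Y^k=v^k-v$ and
\begin{align*}
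\mu_k(z)&=\ip{KX^{k+1}-e^k}{\bar v^k-v},\qquad
\Delta_k(z)=\ip{\nu^k+K^\top v}{X^{k+1}}+\mu_k(z),\\
\En_k(z)&=\|X^k\|_{H_{k-1}}^2-\|KX^k\|_{I-\Lambda}^2+\|Y^k-KX^k\|^2+2\ip{\eps^{k-1}}{X^k}.
\end{align*}

\begin{lem}\label{lem:energy}
For every $z$ and every $k\ge0$,
\begin{equation}\label{eq:energy}
\En_{k+1}+2\Delta_k+\|\zeta^k\|^2+\|\xi^k\|_{H_{k-1}-Q}^2\le\En_k+2\ip{\eps^{k-1}}{\xi^k}+\|\bx\|_{H_k-H_{k-1}}^2
\end{equation}
and
\begin{multline}\label{eq:ident}
\En_{k+1}+2\mu_k+\|\zeta^k\|^2=\|X^{k+1}\|_{H_k+K^\top\Lambda K}^2+\|Y^{k+1}-e^k\|^2\\
+\|\Lambda K\xi^k\|^2+2\ip{\eps^k-K^\top\Lambda K\xi^k}{X^{k+1}}.
\end{multline}
If $z\in\Zs$, then $0\le\mu_k\le\Delta_k$.
\end{lem}

\begin{proof}
After inserting \eqref{eq:incf}, we split $2\Delta_k$ into three parts. The stepsize part is
\begin{multline*}
2\ip{H_{k-1}\bx^k-H_k\bx^{k+1}}{X^{k+1}}=\|X^k\|_{H_{k-1}}^2-\|X^{k+1}\|_{H_k}^2-\|\xi^k\|_{H_{k-1}}^2\\
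+\|\bx\|_{H_k-H_{k-1}}^2-\|\bx^{k+1}\|_{H_k-H_{k-1}}^2,
\end{multline*}
and its last term is nonpositive because $H_k\succeq H_{k-1}$. The network part is
\[
-2\ip{\eps^k-\eps^{k-1}}{X^{k+1}}=2\ip{\eps^{k-1}}{X^k}-2\ip{\eps^k}{X^{k+1}}+2\ip{\eps^{k-1}}{\xi^k}.
\]
For the remaining part, let $J^k=Y^k-KX^k$, so that $J^{k+1}-J^k=e^k$. Using $\bar v^k-v=Y^{k+1}-\Lambda K\xi^k$ and $Y^{k+1}-Y^k=e^k+K\xi^k$, we find
\begin{align*}
2\mu_k-2\ip{Y^k}{KX^{k+1}}
&=2\ip{KX^{k+1}}{(I-\Lambda)K\xi^k}-2\ip{e^k}{J^{k+1}}+2\ip{e^k}{\Lambda K\xi^k}\\
&=\|KX^{k+1}\|_{I-\Lambda}^2-\|KX^k\|_{I-\Lambda}^2+\|J^k\|^2-\|J^{k+1}\|^2+\|\xi^k\|_Q^2-\|\zeta^k\|^2 .
\end{align*}
The three parts add up to \eqref{eq:energy}.

Identity \eqref{eq:ident} is the sum of the following expansions, in which $X,Y,e,\xi$ stand for $X^{k+1},Y^{k+1},e^k,\xi^k$:
\begin{align*}
\En_{k+1}&=\|X\|_{H_k+K^\top\Lambda K}^2+\|Y\|^2-2\ip{KX}{Y}+2\ip{\eps^k}{X},\\
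2\mu_k&=2\ip{KX}{Y}-2\ip{KX}{\Lambda K\xi}-2\ip{e}{Y}+2\ip{e}{\Lambda K\xi},\\
\|\zeta^k\|^2&=\|e\|^2-2\ip{e}{\Lambda K\xi}+\|\Lambda K\xi\|^2 .
\end{align*}
If $z\in\Zs$, then $-K^\top v\in\partial\bm f(\bx)$ and $K\bx\in\partial h(v)$. By \eqref{eq:incf}, \eqref{eq:inch} and monotonicity, both terms in the definition of $\Delta_k$ are then nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both modes $H_0+K^\top\Lambda K\succ0$. In mode (i) this holds because
\[
K^\top\Lambda K=\tfrac12W+\blkdiag\big((2-\theta_i)\tau_iC_i^\top C_i\big),
\]
and in mode (ii) because $H_0\succ Q$ and $Q+K^\top\Lambda K=K^\top(I+\Lambda^2)K\succeq0$. Below, $c_1,c_2,\dots$ are positive constants independent of $k$.

\emph{Step 1: for every $z\in\Zs$, the sequences $\|\xi^k\|^2$, $\|\zeta^k\|^2$ and $\mu_k(z)$ are summable, and $(z^k)$ is bounded.}

Consider mode (i), and let $\Xi_k=\sum_{l=0}^k\|\xi^l\|^2$. The stepsize rule gives $H_k-H_{-1}\preceq(\max_i\alpha_i)\Xi_kI$. Summing \eqref{eq:energy} and using $\mu_l\le\Delta_l$ and \eqref{eq:eps}, we obtain
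\[
\En_{k+1}+\sum_{l=0}^k\big(2\mu_l+\|\zeta^l\|^2+\|\xi^l\|_{H_{l-1}}^2\big)\le c_1(1+\Xi_k).
\]
Since $H_k+K^\top\Lambda K\succeq H_0+K^\top\Lambda K\succ0$, identity \eqref{eq:ident}, Young's inequality and \eqref{eq:eps} give
\[
\En_{k+1}+2\mu_k+\|\zeta^k\|^2\ge c_2\|X^{k+1}\|^2+\|Y^{k+1}-e^k\|^2-c_3(1+\Xi_k).
\]
With $c_4=c_1+c_3$ it follows that
\begin{equation}\label{eq:adapt}
c_2\|X^{k+1}\|^2+\|Y^{k+1}-e^k\|^2+\sum_{l=0}^{k-1}\big(2\mu_l+\|\zeta^l\|^2\big)
+\sum_{i=1}^N\sum_{l=0}^k\Big(\frac1{\sigma_i^{(l-1)}}-c_4\Big)\|\xi_i^l\|^2\le c_4 .
\end{equation}
Look at the inner sum belonging to agent $i$. If $\sum_l\|\xi_i^l\|^2<\infty$, it is bounded below in $k$. If $\sum_l\|\xi_i^l\|^2=\infty$, then $1/\sigma_i^{(l)}\to\infty$ because $\alpha_i>0$, so the inner sum tends to $+\infty$. All other terms in \eqref{eq:adapt} are nonnegative, and hence the second alternative occurs for no agent. Now \eqref{eq:adapt} shows that $\mu_k$ and $\|\zeta^k\|^2$ are summable. Thus $e^k=\zeta^k+\Lambda K\xi^k\to0$, and \eqref{eq:adapt} also shows that $(z^k)$ is bounded.

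Consider mode (ii), where $H_k=H_0$. Choose $b'>b$ with $H_0-Q\succeq2b'I$, and let $\Psi_k(z)=\En_k(z)+b'M_k$. By \eqref{eq:eps},
\[
2|\ip{\eps^{k-1}}{p}|\le b\|p\|^2+b(1-\lambda)M_k\qquad\text{for every }p .
\]
Taking $p=\xi^k$ and using \eqref{eq:energy} and \eqref{eq:M}, we get
\begin{equation}\label{eq:desc}
\Psi_{k+1}+2\mu_k+\|\zeta^k\|^2+(b'-b)\big(\|\xi^k\|^2+(1-\lambda)M_k\big)\le\Psi_k .
\end{equation}
Taking $p=X^k$ and using $H_0-K^\top(I-\Lambda)K\succeq H_0-Q$, we get
\begin{equation}\label{eq:coer}
\Psi_k\ge b'\|X^k\|^2+\|Y^k-KX^k\|^2\ge0 .
\end{equation}
These two inequalities prove the claim.

\emph{Step 2: convergence.} By Step 1 and \eqref{eq:eps}, the sequences $\xi^k,\zeta^k,e^k,\eps^k$ are square summable. So $H_k$ increases to a finite limit $H_\infty$, which means that the stepsizes have positive limits. By \eqref{eq:incf} and \eqref{eq:inch}, $T(\bx^{k+1},\bar v^k)$ contains the vector
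\begin{equation}\label{eq:res}
\bm r^k=\Big(-H_{k-1}\xi^k-(H_k-H_{k-1})\bx^{k+1}-\eps^k+\eps^{k-1}+K^\top(\zeta^k+K\xi^k),\ -e^k\Big).
\end{equation}
Since $\bm r^k\to0$ and $\bar v^k-v^{k+1}\to0$, every cluster point of the bounded sequence $(z^k)$ lies in $\Zs$. Fix one and call it $z^\star=(\bx^\star,v^\star)$.

The sequence $\En_k(z^\star)$ is bounded, and by \eqref{eq:energy} its increments are bounded above by a summable sequence. It therefore converges. As $\mu_k(z^\star)\to0$, identity \eqref{eq:ident} shows that
\[
\|\bx^k-\bx^\star\|_{H_\infty+K^\top\Lambda K}^2+\|v^k-v^\star\|^2
\]
converges too. Its limit is zero because $z^\star$ is a cluster point. The matrix $H_\infty+K^\top\Lambda K$ is positive definite, so $z^k\to z^\star$.

\emph{Step 3: the averages.} Apply \eqref{eq:energy} at the point $z=(\bx^\star,0)$. Since $\En_k(z)$ is bounded, the partial sums of $\Delta_l(z)$ are bounded above by some $c_5$. By \eqref{eq:inch}, $W^{1/2}\bx^\star=0$ and the subgradient inequalities,
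\[
\Delta_l(z)=\ip{\nu^l}{\bx^{l+1}-\bx^\star}+\sum_i\ip{\bar y_i^l}{s_i^l-C_ix^\star}\ge\sum_i\big(f_i(x_i^{l+1})+g_i(s_i^l)\big)-p^\star .
\]
By convexity, $F_k:=\sum_i\big(f_i(\tilde x_i^k)+g_i(\tilde s_i^k)\big)-p^\star\le c_5/k$. Next, the vector
\[
\tilde e^k:=\frac1k\sum_{l=0}^{k-1}e^l=\frac{v^k-v^0-K(\bx^k-\bx^0)}k
\]
is $O(1/k)$. By \eqref{eq:inch}, its blocks are $\sqrt{\tau_i}(C_i\tilde x_i^k-\tilde s_i^k)$ and $W^{1/2}\tilde{\bx}^k$, which bounds the first two quantities in \eqref{eq:rate}. Finally, the subgradient inequalities at $z^\star$ give $F_k\ge-\ip{v^\star}{\tilde e^k}$, so $|F_k|=O(1/k)$.
\end{proof}

Mode (ii) with $\beta=0$ contains \cite[Theorem 1]{LSP}. Indeed $b=0$, and $\theta^2-3\theta+3\ge3/4$ gives $Q\preceq\bar\tau(\theta^2-3\theta+3)L$, so \eqref{eq:old} implies \eqref{eq:new}. In the case of equality with $\theta=2$ we have
\[
H_0-Q\succeq\bar\tau\big(\|L\|I-L+\tfrac14\mathcal L\otimes I_n\big).
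\]
A nonzero null vector of the right side would be a consensus vector at which $L$ attains its norm. This would force $\|L\|\le\max_i\|C_i\|^2$, whereas the diagonal blocks of $L$ show that $\|L\|\ge1+\max_i\|C_i\|^2$. So \eqref{eq:new} holds in this case as well.

The constant $b$ in \eqref{eq:const} is a worst-case bound. Like the corresponding constants in \cite{NO}, it is exponentially large in $N$. Mode (i) uses only the fact that $b$ is finite.

We turn to linear convergence, for the class of costs considered in \cite[Theorem 2]{LSP}.

\begin{deff}[\cite{RW}]
A function is \emph{piecewise linear-quadratic} (PLQ) if its domain is a finite union of polyhedra and it agrees on each of them with a polynomial of degree at most two.
\end{deff}

\begin{thm}\label{thm:lin}
In mode (ii) of Theorem~\ref{thm:main}, suppose that all $f_i$ and $g_i$ are PLQ. Then $\bx^k$ and $\bm y^k$ converge $R$-linearly, that is, their distances to their limits are bounded by a geometrically decreasing sequence.
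\end{thm}

\begin{proof}
The error bound is obtained as in \cite{LSP}. The conjugate of a proper closed convex PLQ function is PLQ, and the graph of the subdifferential of such a function is a finite union of polyhedra \cite[Theorem 11.14, Proposition 12.30]{RW}. Hence the graph of $T$ is a finite union of polyhedra. For such a mapping, Robinson's theorem \cite{Rob} provides $c_6$ such that $\dist(z,\Zs)\le c_6\|\bm r\|$ whenever $\bm r\in T(z)$ and $\|\bm r\|$ is small enough.

Let $\Omega_k=\|\xi^k\|^2+\|\zeta^k\|^2+M_k$. As $H_k$ is constant, \eqref{eq:res} and \eqref{eq:eps} give $\|\bm r^k\|^2=O(\Omega_k)$. We also have $(\bx^{k+1},\bar v^k)-z^k=(\xi^k,\zeta^k+K\xi^k)$ and $\bm r^k\to0$. Therefore $\dist(z^k,\Zs)^2\le c_7\Omega_k$ for large $k$.

Put $\psi_k=\inf_{z\in\Zs}\Psi_k(z)$, which is nonnegative by \eqref{eq:coer}. The definition of $\Psi_k$ and \eqref{eq:eps} give, for large $k$,
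\[
\psi_k\le c_8\big(\dist(z^k,\Zs)^2+M_k\big)\le c_9\Omega_k .
\]
Taking infima in \eqref{eq:desc} gives $\psi_{k+1}\le\psi_k-c_{10}\Omega_k$. So $\psi_k$ decays geometrically, and so does $\Omega_k\le\psi_k/c_{10}$. Since $\|z^{k+1}-z^k\|^2=O(\Omega_k)$, summing the increments from $k$ to infinity completes the proof.
\end{proof}

\subsection{Special Case}

Suppose that there are no permanent links and no terms $g_i$, so that the task is to minimize $\sum_if_i$ under Assumption~\ref{ass:net}(b). With $\sigma_i=\alpha_i=\beta_i=1$ and $\rho_i^0=0$, the iteration becomes
\begin{align*}
x_i^{k+1}&=\prox_{\sigma_i^{(k)}f_i}\Big(\sigma_i^{(k)}\big(x_i^k/\sigma_i^{(k-1)}-\rho_i^k\big)\Big),\qquad
\frac1{\sigma_i^{(k)}}=1+\sum_{l=0}^{k-1}\|x_i^{l+1}-x_i^l\|^2,\\
\rho_i^{k+1}&=\rho_i^k+2x_i^{k+1}-x_i^k-\big(m_i^{k+1}-2m_i^k+m_i^{k-1}\big),
\end{align*}
where $m_i^k$ is computed by the lines $(*)$. With equal splitting of the messages, an agent needs only its own proximal mapping, the iteration counter and its current out-degree. By Theorem~\ref{thm:main}, all agents converge to a common minimizer whenever $\sum_i\partial f_i$ has a zero.

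\section{Examples}\label{sec:ex}

One might hope to keep the algorithm of \cite{LSP} and simply use the set $\mathcal N_i^k$ of agents that $i$ hears in iteration $k$:
\begin{equation}\label{eq:naive}
\rho_i^{k+1}=\rho_i^k+\kappa\sum_{j\in\mathcal N_i^k}(u_i^k-u_j^k).
\end{equation}
The next result shows that this fails even without delays, and that small stepsizes are no remedy. Part (i) is a discrete-time counterpart of the instability of saddle-point dynamics on directed graphs observed in \cite{GC}.

\begin{prop}
Let $n=1$, $f_i=g_i=0$ and $C_i=0$. Consider $x_i^{k+1}=x_i^k-\sigma\rho_i^k$ together with \eqref{eq:naive}. In each of the following situations, $(\bx^k)$ is unbounded for some initial values with $\sum_i\rho_i^0=0$.
\begin{enumerate}[(i)]
\item The network is the fixed directed cycle on four agents, and $\sigma,\kappa>0$ are arbitrary.
\item Two agents share a bidirectional link, $\sigma\kappa>0$ is any sufficiently small number, and the link follows a suitable periodic schedule in which it is never down twice in a row.
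\end{enumerate}
\end{prop}

\begin{proof}
Along an eigenvector of the Laplacian with eigenvalue $\ell$, the coordinates of $(\bx^k,\sigma\bm\rho^k)$ are multiplied in each iteration by
\[
P(s)=\begin{bmatrix}1&-1\\ s&1-2s\end{bmatrix},\qquad s=\sigma\kappa\ell .
\]
The characteristic polynomial of $P(s)$ is $(z-1)^2+s(2z-1)$. Since $\sigma\bm\rho^k=\bx^k-\bx^{k+1}$, it suffices to show that the pair $(\bx^k,\bm\rho^k)$ can be unbounded.

(i) The Laplacian has the eigenvalue $\ell=1-\mathrm i$, with an eigenvector whose entries sum to zero. Thus $\arg s=-\pi/4$. A root with $|z|=1$ would give $s=|z-1|^2/(2-\bar z)$, a number that is either zero or has argument in $[-\pi/6,\pi/6]$. So no root lies on the unit circle for any $\sigma\kappa>0$. For large $\sigma\kappa$, the product $1-s$ of the roots has modulus greater than one. By continuity, one root lies outside the unit disc for every $\sigma\kappa>0$. The real or the imaginary part of the corresponding trajectory is unbounded.

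(ii) The differences between the two agents are multiplied by $P(s)$, with $s=2\sigma\kappa$, when the link is up, and by $P(0)$ when it is down. After the second coordinate is divided by $\sqrt s$, these matrices become $I+\sqrt sU_1+O(s)$ and $I+\sqrt sU_0$, where
\[
U_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad U_0=\begin{bmatrix}0&-1\\0&0\end{bmatrix}.
\]
Let one period consist of $\lfloor\pi/(2\sqrt s)\rfloor$ iterations with the link up, followed by $\lfloor\pi/(2\sqrt{2s})\rfloor$ pairs of iterations with the link first up and then down. Since $U_1^2=-I$ and $(U_0+U_1)^2=-2I$, the transition matrix over one period tends, as $s\to0$, to
\[
\exp\Big(\frac{\pi}{2\sqrt2}(U_0+U_1)\Big)\exp\Big(\frac\pi2U_1\Big)=\frac{U_0+U_1}{\sqrt2}\,U_1=\begin{bmatrix}-\sqrt2&0\\0&-1/\sqrt2\end{bmatrix}.
\]
Its spectral radius therefore exceeds one for all small $s>0$.
\end{proof}

With equal splitting, both networks satisfy Assumption~\ref{ass:net}(b) with $B\le2$ and $D=0$, so Theorem~\ref{thm:main} applies to them.

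\section{Conclusions}

We have extended the convergence theorem of \cite{LSP} from fixed undirected graphs to time-varying directed networks with bounded delays, for the same class of costs and with one communication round per iteration. A local rule makes the global stepsize bound unnecessary, and with constant stepsizes the linear rate for PLQ costs is preserved.

Some limitations remain. The agents share an iteration counter and all of them compute in every iteration. The analysis assumes exact arithmetic, and the coefficients of the polynomials $q_i^k$ can grow like $k^2$ although $\bx^k$, $\bm y^k$ and $\bm\rho^k$ converge. The dependence of the constants on the network has not been optimized. We leave open whether bounded messages suffice, and whether a self-tuned rule can retain the linear rate.

\end{document}
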